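# Over-Smoothing via an Extremal Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated aggregation in a graph neural network makes the node features indistinguishable, an effect called over-smoothing. Zhou, Yang, Xiong, Ma and Kharlamov proved this for every equivalently contracted aggregation on a complete Riemannian manifold. Their proof follows a limit embedding through many layers and then compares subsequential limits. We give a short proof that inspects one layer applied to one embedding. This embedding is chosen in the closure of the orbit to have the least radius about a fixed point and, subject to that, the fewest nodes at that radius. The proof needs no lemma, uses continuity in place of differentiability, and holds in every proper metric space. We also show that continuity cannot be omitted, and that their result on compact manifolds needs no regularity at all.

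## 1 Introduction

Each layer of a graph neural network (GNN) replaces the feature of a node by an aggregate of the features around it. In a deep network this tends to erase the differences between nodes [6]. Zhou et al. [11] trace the effect to one property. An aggregation is *contracted* if, seen from any point, the new feature of a node is closer than the farthest feature in its neighborhood, unless those features all coincide. Their main theorem [11, Theorem 1] says that on a connected graph such an aggregation drives all features to one point. The theorem also allows a change of coordinates on the space of embeddings.

The difficulty is that one layer need not shrink the region occupied by the features. On a path with four nodes, mean aggregation gives
$$(0,0,1,1)\ \longmapsto\ (0,\tfrac13,\tfrac23,1),$$
and the largest distance from $0$ is still $1$. The usual remedy has two stages. One first shows that a strict inequality spreads over the graph after enough layers, and then combines this with a limit argument.

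In the example, however, the *number* of nodes at the largest distance drops. We therefore minimize the largest distance, and then this number, over the closure of the orbit. One layer cannot improve such a minimizer, and this forces it to be constant.

The paper contains three results.

- We prove the main theorem of [11] by this extremal choice, under weaker hypotheses (Section 4.2). The whole proof is Appendix A.1.
- We show that the continuity assumption cannot be dropped (Section 4.3).
- As an independent complement, we extend the second theorem of [11], on compact manifolds, to arbitrary maps and to all graphs with an edge (Section 4.4).

## 2 Related Work

**Over-smoothing.** Li, Han and Wu [6] proved convergence for Laplacian smoothing in Euclidean space, and [9,1] treat networks with weights and activations. These arguments are spectral. Zhou et al. [11] allow nonlinear aggregation on manifolds. The definition of contractedness and the radius function $f_x$ used below are theirs.

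**Consensus and iterated means.** Euclidean results of the same kind are older. Moreau [8] treats agents that move into the relative interior of the convex hull of their neighborhood. Krause [4] and Lorenz and Lorenz [5] treat maps that shrink the hull of all the states at every step. For real features, Matkowski and Pasteczka [7] require only that some iterate shrink the range. The closest result is that of Pasteczka [10], who verifies this requirement for strict means on an irreducible aperiodic digraph. Several of these works allow directed or time-dependent graphs, which we do not consider.

**Borrowed ideas.** Tracking the nodes at an extreme position occurs in [8,10,11]. Our use of connectivity is the classical discrete maximum principle. Passing from one constant limit point to convergence is also standard; see the third step of the proof of [5, Theorem 2.4]. Minimizing over a compact set and applying the map once is familiar from the usual proof of Edelstein's fixed point theorem [3], and breaking ties by a count is a common combinatorial device. Our contribution is to combine these last two devices on the orbit closure, which removes the multi-layer stage. We know of no earlier proof that does so.

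## 3 Preliminaries

**Metric spaces and manifolds.** A metric space $(\mathcal M,d)$ is *proper* if its closed bounded subsets are compact. As in [11], Riemannian manifolds have no boundary and are metric spaces under the Riemannian distance, so they are connected. A manifold is called *closed* in [11] when this distance is complete. By the Hopf–Rinow theorem [2, Ch. 7], a complete Riemannian manifold is proper, its geodesics extend to all of $\mathbb R$, and any two of its points are joined by a minimizing geodesic.

**Graphs and embeddings.** Let $G$ be a simple undirected graph with nodes $1,\dots,m$, and let $\widetilde{\mathcal N}(i)$ consist of $i$ and its neighbors. An *embedding* is a tuple $\mathbf H=(\mathbf H_1,\dots,\mathbf H_m)\in\mathcal M^m$. It is *constant* if all its entries agree. We give $\mathcal M^m$ the maximum metric, which is proper when $\mathcal M$ is. The *radius* of $\mathbf H$ about $x\in\mathcal M$ is
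$$f_x(\mathbf H)=\max_{1\le i\le m} d(x,\mathbf H_i).$$
This is the distance from $\mathbf H$ to $(x,\dots,x)$, so $f_x$ is continuous. An aggregation acts on embeddings of $G$ by a map $\mathit{Agg}^G:\mathcal M^m\to\mathcal M^m$.

## 4 Convergence of Contracted Aggregations

Section 4.1 recalls the definition. Section 4.2 states the main theorem and compares its proof with the earlier ones. Section 4.3 discusses regularity, and Section 4.4 treats compact manifolds.

### 4.1 Contracted maps

**Definition 1 ([11]).** A map $T:\mathcal M^m\to\mathcal M^m$ is *contracted* if the following hold for every embedding $\mathbf H$ and every node $i$.

1. If $\mathbf H$ is constant on $\widetilde{\mathcal N}(i)$, then $(T\mathbf H)_i=\mathbf H_i$.
2. For every $x\in\mathcal M$,
$$d\big(x,(T\mathbf H)_i\big)\le\max_{j\in\widetilde{\mathcal N}(i)}d(x,\mathbf H_j),\tag{1}$$
with equality exactly when $\mathbf H$ is constant on $\widetilde{\mathcal N}(i)$.

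On a manifold, $\mathit{Agg}^G$ is *equivalently contracted* if $g^{-1}\circ \mathit{Agg}^G\circ g$ is contracted for some diffeomorphism $g$ of $\mathcal M^m$.

### 4.2 Over-smoothing from an extremal embedding

**Theorem 1.** *Let $\mathcal M$ be a proper metric space, $G$ a connected graph, and $\mathit{Agg}^G:\mathcal M^m\to\mathcal M^m$ a continuous map. Suppose that $g^{-1}\circ \mathit{Agg}^G\circ g$ is contracted for a homeomorphism $g$ of $\mathcal M^m$. Then for every sequence with $\mathbf H^{(k+1)}=\mathit{Agg}^G(\mathbf H^{(k)})$, $k\ge0$, there is $x_0\in\mathcal M$ such that*
$$\lim_{k\to\infty}\mathbf H^{(k)}=g(x_0,\dots,x_0).$$

Taking $\mathcal M$ to be a complete Riemannian manifold and $g$ a diffeomorphism gives [11, Theorem 1]. The regularity assumed there is discussed in Section 4.3.

The proof (Appendix A.1) has a simple picture. Take the smallest closed ball about $x$ that contains some embedding from the orbit closure, and choose such an embedding with the fewest nodes on the bounding sphere. Under one layer no node enters the sphere, so by minimality none leaves it. But a node stays on the sphere only if it agrees with all its neighbors.

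Table 1 lists the steps that this choice replaces. The theorems of [4,5] do not avoid these steps even in Euclidean space. They assume that the hull shrinks at every step, which fails in the example of Section 1, so they too require a multi-layer lemma first.

**Table 1.** Proofs of convergence on a graph with $m$ nodes.

| Proof | Feature space | Use of the graph | Limit argument |
|---|---|---|---|
| Zhou et al. [11] | complete manifold | induction along paths, over $m+1$ layers | three subsequences and two arguments by contradiction |
| Pasteczka [10] | real interval | an auxiliary three-state system, over $3^m$ layers | a separate convergence theorem, applied to an iterate |
| This paper | proper metric space | one layer at one embedding | a non-increasing sequence has infimum $0$ |

### 4.3 The role of continuity

The statement of [11, Theorem 1] lists no regularity assumption, but its proof takes the aggregation to be differentiable (see the proof of Lemma 1 there). Theorem 1 asks only for continuity. With no regularity the statement is false, so this hypothesis loses nothing that [11] proves.

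**Proposition 1.** *There is a discontinuous aggregation on $\mathbb R$ that is contracted on every graph and, on the graph consisting of one edge, has an orbit converging to a non-constant embedding.*

The example is in Appendix A.2. That discontinuity can prevent consensus is known for averaging maps; see [5, Section IV].

### 4.4 Compact manifolds

**Theorem 2.** *Let $\mathcal M$ be a compact Riemannian manifold of positive dimension, and let $G$ have an edge. Then no map $\mathcal M^m\to\mathcal M^m$ is contracted. Hence no aggregation on $G$ is equivalently contracted.*

In [11, Theorem 2] this is obtained from the rank theorem, which requires differentiability, for graphs having a node with at least two neighbors. The proof in Appendix A.3 instead aggregates the midpoints of two shortest paths with the same endpoints.

## 5 Conclusion

Over-smoothing of contracted aggregations follows from compactness and one application of the aggregation to an extremal embedding. The manifold enters only through properness. Like the proof in [11], the argument gives no rate of convergence and does not cover feature transformations between layers.

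## References

1. Cai, C., Wang, Y.: A note on over-smoothing for graph neural networks. arXiv:2006.13318 (2020)
2. do Carmo, M.P.: Riemannian Geometry. Birkhäuser (1992)
3. Edelstein, M.: On fixed and periodic points under contractive mappings. J. London Math. Soc. **37**, 74–79 (1962)
4. Krause, U.: Compromise, consensus, and the iteration of means. Elem. Math. **64**(1), 1–8 (2009)
5. Lorenz, J., Lorenz, D.A.: On conditions for convergence to consensus. arXiv:0803.2211 (2008)
6. Li, Q., Han, Z., Wu, X.-M.: Deeper insights into graph convolutional networks for semi-supervised learning. In: AAAI (2018)
7. Matkowski, J., Pasteczka, P.: Mean-type mappings and invariance principle. arXiv:2005.10623 (2020)
8. Moreau, L.: Stability of multiagent systems with time-dependent communication links. IEEE Trans. Automat. Control **50**(2), 169–182 (2005)
9. Oono, K., Suzuki, T.: Graph neural networks exponentially lose expressive power for node classification. In: ICLR (2020)
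10. Pasteczka, P.: Invariance property for extended means. arXiv:2207.05439 (2022)
11. Zhou, D., Yang, H., Xiong, B., Ma, Y., Kharlamov, E.: Alleviating over-smoothing via aggregation over compact manifolds. arXiv:2407.19231 (2024)

## A Proofs

### A.1 Proof of Theorem 1

The embeddings $\mathbf Z^{(k)}=g^{-1}(\mathbf H^{(k)})$ form an orbit of the continuous contracted map $T=g^{-1}\circ \mathit{Agg}^G\circ g$. By (1),
$$f_x(T\mathbf H)\le f_x(\mathbf H)\qquad\text{for all }x\text{ and }\mathbf H.\tag{2}$$
The closure $K$ of this orbit is therefore bounded, hence compact. By continuity, $T(K)\subseteq K$.

Fix $x\in\mathcal M$. Put $r=\min_K f_x$ and $S(\mathbf H)=\{i: d(x,\mathbf H_i)=r\}$. **Among the minimizers of $f_x$ on $K$, choose $\mathbf Y$ with $|S(\mathbf Y)|$ least.** By (2), $T\mathbf Y$ is also a minimizer. For $i\in S(T\mathbf Y)$ we have
$$r=d\big(x,(T\mathbf Y)_i\big)\le\max_{j\in\widetilde{\mathcal N}(i)}d(x,\mathbf Y_j)\le r.$$
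So equality holds in (1), $\mathbf Y$ is constant on $\widetilde{\mathcal N}(i)$, and $i\in S(\mathbf Y)$. Thus $S(T\mathbf Y)\subseteq S(\mathbf Y)$, and the choice of $\mathbf Y$ makes these sets equal. Hence every node of the nonempty set $S(\mathbf Y)$ has the same feature as its neighbors, which therefore also lie in $S(\mathbf Y)$. Since $G$ is connected, $\mathbf Y=(x_0,\dots,x_0)$ for some $x_0$.

The distance from $\mathbf Z^{(k)}$ to $\mathbf Y$ is $f_{x_0}(\mathbf Z^{(k)})$. It is non-increasing by (2), and its infimum is $0$ because $\mathbf Y\in K$. So $\mathbf Z^{(k)}\to\mathbf Y$, and $\mathbf H^{(k)}\to g(\mathbf Y)$. ∎

### A.2 Proof of Proposition 1

Let $\mu_i$ be the mean and $\delta_i$ the diameter of the features on $\widetilde{\mathcal N}(i)$. Define
$$(T\mathbf H)_i=\mathbf H_i+\lambda(\delta_i)(\mu_i-\mathbf H_i),\qquad
\lambda(\delta)=\begin{cases}1,&\delta\le1,\\ \dfrac{\delta-1}{2\delta},&\delta>1.\end{cases}$$
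Since $0<\lambda\le1$, this is a convex combination of the features on $\widetilde{\mathcal N}(i)$ with positive weights. If these features agree, it equals their common value. Otherwise it lies strictly between the smallest and the largest, so it is strictly closer to any given $x$ than one of those two. Thus $T$ is contracted.

On a single edge, $T$ preserves the mean and turns a gap $\delta>1$ into $(\delta+1)/2$. The orbit of $(-1,1)$ is therefore $(1+2^{-k})(-\frac12,\frac12)$, which tends to $(-\frac12,\frac12)$. The map sends this limit to $(0,0)$, so it is discontinuous there. ∎

### A.3 Proof of Theorem 2

Fix $p\in\mathcal M$, let $q$ be a point farthest from $p$, and put $D=d(p,q)>0$. All geodesics below have unit speed.

*There are two minimizing geodesics from $q$ to $p$.* This is a classical observation of Berger (cf. [2, Ch. 13]), and we include a proof. Suppose that $\gamma$, with $\gamma(0)=q$, is the only one, and extend it to $\mathbb R$. For $t>0$ let $\sigma_t$ be a minimizing geodesic from $\gamma(-t)$ to $p$. As $t\to0$, every limit point of the vectors $\sigma_t'(0)$ starts a minimizing geodesic from $q$ to $p$. Since the unit tangent bundle is compact, $\sigma_t'(0)\to\gamma'(0)$.

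Fix $\varepsilon\in(0,D)$ below the injectivity radius of $\mathcal M$. Then $c_t=\sigma_t(\varepsilon)$ tends to $c=\gamma(\varepsilon)$. The function $\varphi(s,y)=d(\gamma(-s),y)$ is smooth near $(0,c)$, and $\varphi(s,c)=\varepsilon+s$ for small $|s|$. So $\partial_s\varphi>0$ near $(0,c)$. For small $t>0$ this gives
$$D\le\varphi(0,c_t)+d(c_t,p)<\varphi(t,c_t)+d(c_t,p)=d(\gamma(-t),p)\le D,$$
a contradiction.

*Their midpoints $a$ and $b$ differ.* Otherwise the first half of one followed by the second half of the other would be a shortest path, hence a geodesic. It would share an arc with each of the two geodesics, and so coincide with both.

Now suppose that $T$ is contracted, and let $i$ be a node with a neighbor. Set $\mathbf H_i=a$ and $\mathbf H_j=b$ for $j\ne i$, and put $z=(T\mathbf H)_i$. Since $\mathbf H$ is not constant on $\widetilde{\mathcal N}(i)$, inequality (1) is strict for both $x=p$ and $x=q$. Hence
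$$D\le d(p,z)+d(q,z)<\tfrac D2+\tfrac D2,$$
which is impossible. No regularity of $T$ was used, so this also applies to every conjugate $g^{-1}\circ \mathit{Agg}^G\circ g$. ∎
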